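# The Single-Proxy Surrogate Index: Long-Term Treatment Effects under Separable Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short experiment records a treatment and surrogate outcomes. An observational sample records the surrogates and a long-term outcome, but not the treatment. When an unobserved confounder links the surrogates to the outcome, Hung and Chen (2026) identify the long-term effect from two proxies, one of them measured in both samples. We determine when one proxy suffices, with an unknown error law and measured only in the observational sample. An index of the surrogates that is valid for all experiments exists only if their effect is separable from the confounder. Under separability we find the sharp identified set: the index is determined exactly up to the uniformly minimum variance unbiased estimators in the family of laws of the surrogates given the confounder. This yields point identification for finite confounders with continuous surrogates, and for generic linear factor models with more surrogates than factors. If the samples share the proxy and the short-term response to treatment, the effect can be identified even when the treatment bypasses the surrogates. For a discrete proxy we give a closed-form, root-$N$, efficient estimator.

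## 1 Introduction

**Motivation.** A surrogate index converts short-term outcomes into a forecast of a long-term treatment effect. Its appeal is that it can be learned once from historical data and then applied to any experiment that records the same short-term outcomes.

**Challenges.** Persistent traits such as ability affect both early and late outcomes. A regression of the late outcome on the early ones attributes the influence of these traits to the surrogates, and the resulting forecast can have the wrong sign. The treatment may also affect the late outcome directly.

**Existing Approaches.** Athey et al. (2025) assume that neither problem occurs. Hung and Chen (2026) allow confounding by using two proxies. One, $W$, must be measured in the same way in both samples. The other, $Z$, must be excluded from the outcome and complete for the confounder at every value of the surrogates. They rule out direct effects, which they regard as unidentified because treatment and outcome are never seen together.

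**Research Question.** When can a valid index be learned with no $Z$, and applied to an experiment that measured no proxy? Can direct effects then be allowed as well?

**Our Contributions.** Our main result, Theorem 1, answers the first question exactly. View the laws of the surrogates given the confounder as a statistical family, with the confounder as its parameter. The index is identified up to the uniformly minimum variance unbiased estimators (UMVUEs) of that family, and no further. The long-term effect is either point identified or unrestricted, and the observed law tells which. The confounder and the error law of the proxy are nonparametric.

Second, we show that nonconstant UMVUEs are absent in broad classes of models (Theorem 2). A bridge-function argument covers further nonlinear models (Theorem 3). With two conditionally independent blocks of surrogates, no separate proxy is needed (Corollary 1).

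Third, we identify the total effect when treatment–outcome confounding, surrogate–outcome confounding and a direct effect are all present (Theorem 4). Fourth, for a discrete proxy we construct an efficient estimator that involves no ill-posed inverse problem (Theorem 5).

These results require separability, which Hung and Chen do not. Proposition 1 shows that an index of the surrogates alone cannot be valid without it.

**Related Literature.** Proximal inference normally uses two proxies (Miao et al., 2018). For long-term effects, Imbens et al. (2025) obtain both from sequential surrogates, with treatment recorded in both samples. Liu and Ghassami (2026) study separate treatment and outcome data under a separable model like ours. They need an instrument that is complete for the surrogates, and their direct-effect result excludes unmeasured confounding of the outcome.

Existing single-proxy results assume a known error law (Kuroki and Pearl, 2014; Vollmer et al., 2026), a proxy for the potential outcome itself (Park et al., 2024), a deterministic outcome (Xu and Gretton, 2023), or a linear non-Gaussian system (Kivva et al., 2023).

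The closest ideas come from work on measurement error. Lewbel (2007) treats a misclassified binary regressor using a covariate that does not modify its effect, and our binary case is essentially his argument. Ben-Moshe et al. (2017) replace an exclusion restriction by additivity in a model with additive measurement error. We allow an arbitrary latent variable and error law, and we obtain a necessary and sufficient condition.

Removing a latent variable with functions of conditional mean zero is the idea of functional differencing (Bonhomme, 2012). Tien (2023) uses a proxy to purge an excluded instrument of confounding. The $\sigma$-field in Theorem 1, and the algebraic argument that produces it, go back to Bahadur (1957). Theorem 2 is related to the study of UMVUEs for categorical data (Kagan and Konikov, 2006) and location families (Bondesson, 1975). We know of no earlier link between that theory and causal identification.

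**Organization of the Paper.** Section 2 gives the setup and Section 3 reviews the two-proxy method. Section 4 contains the identification results and Section 5 treats estimation. Section 6 works through an example and Section 7 concludes. Proofs are in the Appendix.

## 2 Setup and Notation

Each unit belongs to the experimental sample ($G=\mathrm E$) or the observational sample ($G=\mathrm O$). It has a binary treatment $A$, surrogates $S$, an outcome $Y$, a proxy $W$ and an unobserved confounder $U$, all Euclidean-valued. Potential outcomes satisfy $S=S(A)$ and $Y=Y(A)$. Subscripts on $P$ and $\mathbb E$ indicate the sample. We suppress baseline covariates, and the identification results may be read conditionally on them. The target is
$$\tau_0=\mathbb E_{\mathrm E}[Y(1)-Y(0)].$$

| | Experimental sample | Observational sample | Unobserved confounding | Direct effect |
|---|---|---|---|---|
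| Athey et al. | $A,S$ | $S,Y$ | No | No |
| Hung and Chen | $A,S,W$ | $S,Y,W,Z$ | Yes | No |
| Theorems 1–3 | $A,S$ | $S,Y,W$ | Separable | No |
| Theorem 4 | $A,S,W$ | $S,Y,W$ | Separable | Yes |

*Table 1: Observed variables and permitted violations of surrogacy.*

**Assumption 1 (Sampling).** The observational sample and the two experimental arms are independent IID samples of sizes $N_{\mathrm O},N_1,N_0$. Their shares of the total $N$ converge to $\pi_{\mathrm O},\pi_1,\pi_0>0$. The outcome is square-integrable under $P_{\mathrm O}$ and integrable under $P_{\mathrm E}$.

**Assumption 2 (Randomization and Overlap).** Under $P_{\mathrm E}$, $A$ is independent of $(U,W,S(0),S(1),Y(0),Y(1))$. The law of $S$ in arm $a$ has a square-integrable density $r_a$ with respect to its law under $P_{\mathrm O}$.

Both assumptions are maintained throughout. We write $r=r_1-r_0$.

## 3 The Proximal Surrogate Index and Its Limitations

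### 3.1 Identification via Two Proxies

Hung and Chen solve
$$\mathbb E_{\mathrm O}[Y-h(W,S)\mid Z,S]=0 \tag{1}$$
and compare the means of $h(W,S)$ across arms. Their proof uses completeness of $Z$ for $U$ at each fixed value of $S$. If $Z$ is removed, the ordinary regression of $Y$ on $S$ solves (1), and the equation corrects nothing.

### 3.2 Limitations and Motivation

Without $Z$, some other restriction is unavoidable. One can always take $U=W$ and generate $Y$ in both samples from its observational law given $(S,W)$. This reproduces the data and makes ordinary adjustment for $W$ appear correct.

The purpose of an index supplies the restriction. Let $m(s,U,W)$ be the mean outcome given $(U,W)$ when the surrogates are set to $s$. Call $g$ a *valid index* if
$$\mathbb E[m(s_1,U,W)-m(s_0,U,W)]=\mathbb E[g(s_1)-g(s_0)]$$
for every pair of assignment rules $s_a=s_a(U,W)$ with finitely many values.

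**Proposition 1 (Existence of an Index).** *A function $g$ is a valid index if and only if there is a function $c$ such that, for each $s$,*
$$m(s,U,W)=g(s)+c(U,W)\quad\text{almost surely}. \tag{2}$$

*Proof.* See Appendix A.1.

Hung and Chen also assume $W\perp S\mid U$, so the proxy has the same error law at every value of $S$. Their argument treats each value separately and does not compare them. Under (2), that comparison can do the work of $Z$.

## 4 Restoring Identification via a Single Proxy

Let $\mathcal G$ be the set of functions $g$ with $\mathbb E_{\mathrm O}e^{\epsilon|g(S)|}<\infty$ for some $\epsilon>0$. Let $\mathcal L$ be the set of functions of $S$ with all moments finite under $P_{\mathrm O}$.

**Assumption 3 (Separability).** For some $g_0\in\mathcal G$ and some function $c_0$,
$$\mathbb E[Y\mid S,A,U,W,G]=g_0(S)+c_0(U,W,G). \tag{3}$$

This is the form that (2) takes in Hung and Chen's causal graph. The proxy may affect the outcome, and both $c_0$ and the law of $(U,W)$ may differ across samples. Randomization balances $c_0$, so
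$$\tau_0=\mathbb E_{\mathrm E}[g_0(S)\mid A=1]-\mathbb E_{\mathrm E}[g_0(S)\mid A=0]=\mathbb E_{\mathrm O}[r(S)g_0(S)]. \tag{4}$$

**Assumption 4 (Proxy).** Under $P_{\mathrm O}$:

(a) $W\perp S\mid U$;

(b) for $\phi\in\mathcal L$, $\mathbb E_{\mathrm O}[\phi(S)\mid W]=0$ implies $\mathbb E_{\mathrm O}[\phi(S)\mid U]=0$.

Given (a), part (b) follows from the usual completeness of $W$ for $U$.

### 4.1 The Sharp Identified Set

Define
$$\mathcal N=\{\phi\in\mathcal L:\mathbb E_{\mathrm O}[\phi(S)\mid W]=0\},\qquad
\mathcal T=\{F\text{ Borel}:\mathbf 1_F\,\phi\in\mathcal N\text{ for all }\phi\in\mathcal N\}. \tag{5}$$
Both depend only on the observed law of $(S,W)$.

By Assumption 4, $\mathcal N$ consists of the unbiased estimators of zero in the family $\{P_{\mathrm O}(S\in\cdot\mid U=u)\}$. A statistic is a UMVUE of its mean exactly when it is uncorrelated with all such estimators at every $u$ (Lehmann and Scheffé, 1950). Apart from null sets and moment conventions, $\mathcal T$ is therefore Bahadur's $\sigma$-field of UMVUEs. We call it *trivial* if its sets have probability zero or one.

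The identified sets below range over all structures, with any confounder, that satisfy Assumptions 1–4 and reproduce the observed laws.

**Theorem 1 (Sharp Identification).** *Under Assumptions 3 and 4, $\mathcal T$ is a $\sigma$-field and the following hold.*

1. *A function $g\in\mathcal G$ solves*
$$\mathbb E_{\mathrm O}[\phi(S)\{Y-g(S)\}\mid W]=0\quad\text{for all }\phi\in\mathcal N \tag{6}$$
*if and only if $g-g_0$ is $\mathcal T$-measurable.*
2. *The solutions of (6) in $\mathcal G$ form exactly the identified set for $g_0$.*
3. *If $P_{\mathrm E}(S\in F\mid A=1)=P_{\mathrm E}(S\in F\mid A=0)$ for all $F\in\mathcal T$, then every solution satisfies*
$$\tau_0=\mathbb E_{\mathrm E}[g(S)\mid A=1]-\mathbb E_{\mathrm E}[g(S)\mid A=0].$$
*Otherwise the identified set for $\tau_0$ is $\mathbb R$.*

*In particular, the effect of every experiment is identified if and only if $\mathcal T$ is trivial.*

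*Proof.* See Appendix A.2.

Each $\phi\in\mathcal N$ is a valid instrument for $S$. These instruments alone do not suffice, since they are all orthogonal to the confounding bias $\mathbb E_{\mathrm O}[c_0\mid S]$. Equation (6) says that their products with functions of $W$ are also valid instruments, although $W$ itself is not. The products miss only the UMVUEs.

**Remark 1 (Connection to Athey et al.).** If $S\perp U$, then $\mathcal N$ contains every mean-zero function in $\mathcal L$. Equation (6) then gives the standard index $\mathbb E_{\mathrm O}[Y\mid S]$, up to a constant.

**Remark 2 (Connection to Hung and Chen).** Suppose that $S=(S^1,S^2)$ and only $S^2$ is separable, so the mean outcome is $g_0(S)+c_0(S^1,U,W)$. If Assumption 4 holds and $\mathcal T$ is trivial conditionally on $S^1$, Part 1 recovers $g_0$ up to a function of $S^1$. Once $g_0$ is subtracted from $Y$, the block $S^2$ satisfies the mean exclusion restriction needed of $Z$ in (1). Hung and Chen's setting is the case $S^2=Z$ and $g_0=0$.

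### 4.2 Conditions for Point Identification

**Theorem 2 (Absence of UMVUEs).** *Let Assumption 4 hold. All laws below are observational.*

1. *Suppose $U$ or $W$ takes finitely many values, and let $p(s)$ be the vector of its conditional probabilities given $S=s$. If $S$ has connected support and $p$ is continuous on it, then $\mathcal T$ is trivial. In the binary case it suffices that the support of $p(S)$ has at least three points.*
2. *Suppose $S=(U+V_1,V_2)$, where $U$ has a positive density on $\mathbb R^\ell$ and is independent of $V=(V_1,V_2)\in\mathbb R^d$. Then $\mathcal T$ is trivial if*
$$\bigl|\mathbb E[e^{i\omega'V_1}\mid V_2]\bigr|\ \text{ is a nondegenerate random variable for every }\omega\neq0. \tag{7}$$
*If $d>\ell$, the densities of $V$ that satisfy (7) form a dense $G_\delta$ among all densities in the $L_1$ metric.*
3. *If the laws of $S$ given $U$ have a complete sufficient statistic $T$, then $\mathcal T=\sigma(T)$ up to null sets.*

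*Proof.* See Appendix A.3.

Part 1 needs no genericity and no knowledge of the number of latent classes. One continuous surrogate is enough.

After an invertible linear map, every factor model $S=\Gamma U+V$ with $\Gamma$ of full column rank has the form in Part 2. Condition (7) is a kind of heteroskedasticity. It holds if $V_1$ given $V_2$ is Gaussian with a nonconstant scale factor, and it holds for multivariate $t$ noise. The analyst need not assume the factor model, because $\mathcal T$ is observable.

Part 3 describes the failures. In a linear factor model with Gaussian noise, the factor score is complete and sufficient. The effect of any treatment that shifts its distribution is unidentified.

**Corollary 1 (No Separate Proxy).** *Let $S=(S^1,S^2)$ and*
$$\mathbb E[Y\mid S,A,U,G]=g_1(S^1)+g_2(S^2)+c(U,G),\qquad g_1,g_2\in\mathcal G.$$
*Suppose each block satisfies Assumption 4 as a proxy for the other, and both resulting $\sigma$-fields are trivial. Then $\tau_0$ is identified from the laws of $(A,S)$ and $(S,Y)$.*

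*Proof.* Part 1 of Theorem 1 uses only the observational law. Apply it with $W=S^2$ and $c_0=g_2+c$, and then with the blocks exchanged. This gives $g_1+g_2$ up to a constant, and (4) applies. ∎

For example, let $U$ be finite and let two scalar surrogates be independent given $U$. The conditions hold if each surrogate has positive, continuous, linearly independent class densities.

### 4.3 Identification via Outcome Bridge Functions

With a continuous confounder, $\mathcal N$ can be as small as $\{0\}$. Theorem 1 then shows that a further assumption is needed. The following one replaces completeness of $Z$ by a condition on $S$.

**Assumption 5 (Pair Completeness).** Given $S$, let $U$ and $U^*$ be independent draws from $P_{\mathrm O}(U\in\cdot\mid S)$. Let $\Phi$ be symmetric, and integrable under both the law of $(U,U^*)$ and the product of its marginals. If $\mathbb E_{\mathrm O}[\Phi(U,U^*)\mid S]=0$, then $\Phi=0$ almost everywhere under the product law.

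Set $\psi_1=1$, and fix a bounded $\psi_2$ for which $\mathbb E_{\mathrm O}[\psi_2(W)\mid S]$ is nonconstant.

**Theorem 3 (Identification via Outcome Bridge Functions).**

1. *Let Assumptions 3, 4(a) and 5 hold. If square-integrable $g,h_1,h_2$ solve*
$$\mathbb E_{\mathrm O}[\{Y-g(S)\}\psi_j(W)\mid S]=\mathbb E_{\mathrm O}[h_j(W)\mid S],\qquad j=1,2, \tag{8}$$
*then $g-g_0$ is constant and $\tau_0=\mathbb E_{\mathrm O}[rg]$.*
2. *Assumption 5 holds if $S=\gamma(U)+V$, where $V$ is nondegenerate Gaussian and independent of $U$, and $\gamma(u)+\gamma(u^*)$ determines the unordered pair $\{u,u^*\}$.*

*Proof.* See Appendix A.4.

Like (1), system (8) is linear, and its solvability is a property of the observed law. It is solvable whenever there are square-integrable bridges with $\mathbb E_{\mathrm O}[h_j\mid U]=\mathbb E_{\mathrm O}[c_0\psi_j\mid U]$. Part 2 covers $\gamma(u)=(u,\gamma_2(u))$ for scalar $u$ and any strictly convex $\gamma_2$. Curved loadings can thus take the place of non-Gaussian noise.

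### 4.4 Direct Effects via Surrogate Bridge Functions

We now drop the exclusion of $A$ from the outcome. In this subsection $W$ is observed in both samples, and the following replaces Assumptions 3 and 4.

**Assumption 6 (Direct Effects).**

(a) $\mathbb E[Y\mid S,A,U,W,G]=g_0(S)+c_0(A,U,W)$ with $g_0\in\mathcal G$.

(b) $W\perp(S,A,G)\mid U$ and $S\perp G\mid(A,U)$.

(c) The density ratio between the two laws of $(A,U)$ is bounded above and away from zero.

(d) Under $P_{\mathrm O}$, the law of $(U,W)$ is absolutely continuous with respect to the product of its marginals. For bounded $f$, $\mathbb E_{\mathrm O}[f(U)\mid W]=0$ implies $f(U)=0$.

The direct effect may vary with $(U,W)$, and the unrecorded observational treatment may be selected on $U$. Part (b) requires the treatment to act on the surrogates in the same way in both samples, which Hung and Chen do not assume.

Let $\kappa$ be the density of the experimental law of $W$ with respect to its observational law. For a bounded function $q_a(s,w)$, consider the observable equations
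$$\mathbb E_{\mathrm E}[q_a(S,w)\mid A=1-a,W]=0,\qquad \mathbb E_{\mathrm O}[q_a(S,w)\mid W]=\kappa(W)\qquad\text{for every fixed }w, \tag{9}$$
$$\mathbb E_{\mathrm O}[q_a(S,W)\mid S]=r_a(S). \tag{10}$$

**Theorem 4 (Identification with Direct Effects).** *Let Assumption 6 hold.*

1. *Let $q_a$ solve (9) and let $g$ be square-integrable. If either (10) holds or $g-g_0$ is constant, then*
$$\mathbb E_{\mathrm E}[Y(a)]=\mathbb E_{\mathrm E}[g(S)\mid A=a]+\mathbb E_{\mathrm O}[q_a(S,W)\{Y-g(S)\}]. \tag{11}$$
2. *Suppose $U$ and $W$ each take $k\ge2$ values. Suppose the pairwise products, including squares, of the $2k$ densities $f(s\mid a,u)$ are linearly independent. Then (9)–(10) have a solution for each $a$, and*
$$\tau_0=\mathbb E_{\mathrm O}[\{q_1(S,W)-q_0(S,W)\}Y].$$
3. *For general $U$, suppose Assumption 5 holds with $(A,U)$ in place of $U$. Then $g-g_0$ is constant for every square-integrable solution of*
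$$\mathbb E_{\mathrm O}[\{Y-g(S)\}\psi_j(W)\mid S]=\sum_{b=0}^1 r_b(S)\,\mathbb E_{\mathrm E}[h_j(b,W)\mid S,A=b],\qquad j=1,2. \tag{12}$$

*Proof.* See Appendix A.5.

The condition in Part 2 holds for a single surrogate with laws $N(\mu_{au},1)$ whenever the pairwise sums of the means are distinct. It therefore holds for almost all means.

The requirement $k\ge2$ matters. With no latent variation and a direct effect $\theta$, the regression of $Y$ on $S$ equals $g_0(S)+\theta P_{\mathrm O}(A=1\mid S)$ up to a constant, and it cannot separate the two terms. With latent variation, the probability of treatment given $S$ changes with $W$, while $g_0$ does not. The confounder supplies the variation that reveals the direct effect.

## 5 Estimation and Inference

We return to Assumptions 3 and 4 and let $W$ take $k\ge2$ values. Let $e\in\mathbb R^k$ be its indicator vector, and put $p(S)=\mathbb E_{\mathrm O}[e\mid S]$ and $\mu(S)=\mathbb E_{\mathrm O}[Y\mid S]$.

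**Assumption 7 (Regularity).** The $\sigma$-field $\mathcal T$ is trivial, $\mathbb E_{\mathrm O}[pp']$ is nonsingular, and $Y$ and $r$ are bounded.

### 5.1 The Cross-Fitted Estimator

Let $\Omega(S)$ be a symmetric weight matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. For $k\times k$ matrices $B$, define
$$\rho(g,B)=\{Y-g(S)\}e-Be,\qquad \Pi=\Omega-\frac{\Omega pp'\Omega}{p'\Omega p},\qquad L(B)=\mathbb E_{\mathrm O}[\Pi Bpp'].$$
Since $\Pi p=0$, the matrix $\Pi$ removes the unknown function $g$ from conditional moments, as in Chamberlain (1992). Let $L^+$ be the Moore–Penrose inverse of the linear map $L$.

**Proposition 2 (Closed Form and Double Robustness).** *Let Assumptions 3, 4 and 7 hold. After a constant is added to $g_0$, there is a matrix $B_0$ of trace zero with*
$$\mathbb E_{\mathrm O}[\rho(g_0,B_0)\mid S]=0. \tag{13}$$
*The map $L$ is invertible on matrices of trace zero, and*
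$$B_0=L^+\mathbb E_{\mathrm O}[Y\Pi ep'],\qquad g_0=\mu-\mathbf 1'B_0p. \tag{14}$$
*The vector function*
$$q^\Omega=\frac{r\,\Omega p}{p'\Omega p}+\Pi\Lambda p,\qquad \Lambda=-L^+\mathbb E_{\mathrm O}\Bigl[\frac{r\,\Omega pp'}{p'\Omega p}\Bigr], \tag{15}$$
*satisfies $p'q^\Omega=r$ and $\mathbb E_{\mathrm O}[q^\Omega p']=0$. For all bounded $g,q$ and all $B$,*
$$\mathbb E_{\mathrm O}[rg+q'\rho(g,B)]-\tau_0=-\mathbb E_{\mathrm O}\bigl[(q-q^\Omega)'\{(g-g_0)I+B-B_0\}p\bigr]. \tag{16}$$

*Proof.* See Appendix A.6.

Identity (16) shows that the formula is correct if either $q$ or $(g,B)$ is correct.

**Definition 1 (Cross-Fitted Estimator).** Following Chernozhukov et al. (2018), divide each sample into a fixed number of equal folds. For each fold, split the remaining data in half. On one half, estimate $p,\mu,r,\Omega$. On the other, replace the expectations in $L$, (14) and (15) by sample averages to obtain $\hat B,\hat g,\hat q$. Evaluating each unit with the estimates that omit its fold, set
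$$\hat\tau=\frac1{N_1}\sum_{\text{arm }1}\hat g(S_i)-\frac1{N_0}\sum_{\text{arm }0}\hat g(S_i)+\frac1{N_{\mathrm O}}\sum_{\mathrm O}\hat q(S_i)'\rho_i(\hat g,\hat B).$$

### 5.2 Asymptotic Properties

**Assumption 8 (Convergence Rates).** The estimate $\hat p$ lies in the simplex, $\hat\mu$ and $\hat r$ are uniformly bounded, and $\hat\Omega$ is symmetric and obeys the eigenvalue bounds. In $L_2(P_{\mathrm O})$, $\hat\Omega$ is consistent for $\Omega$, and the errors of $\hat p,\hat\mu,\hat r$ are $O_P(\delta_p),O_P(\delta_\mu),O_P(\delta_r)$. These rates tend to zero and
$$(\delta_p+\delta_r)(\delta_p+\delta_\mu)=o(N^{-1/2}).$$

Write $\rho_0=\rho(g_0,B_0)$ and $\Sigma(S)=\mathbb E_{\mathrm O}[\rho_0\rho_0'\mid S]$.

**Theorem 5 (Asymptotic Normality and Efficiency).** *Under Assumptions 3, 4, 7 and 8, $\sqrt N(\hat\tau-\tau_0)$ converges in law to $N(0,\sigma^2)$, where*
$$\sigma^2=\sum_{a=0}^1\frac{\operatorname{Var}_{\mathrm E}(g_0(S)\mid A=a)}{\pi_a}+\frac{\mathbb E_{\mathrm O}[(\rho_0'q^\Omega)^2]}{\pi_{\mathrm O}}.$$
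*The sample analogue of $\sigma^2$ is consistent. If the eigenvalues of $\Sigma$ are bounded away from zero and $\Omega=\Sigma^{-1}$, no regular estimator in the observed-data model defined by (13) has a smaller asymptotic variance.*

*Proof.* See Appendix A.7.

## 6 An Illustration

For $W\in\{0,1\}$, write $p(S)$ for the scalar $P_{\mathrm O}(W=1\mid S)$. Equation (13) says that $\mu-g_0$ and $\mathbb E_{\mathrm O}[YW\mid S]-g_0p$ are affine in $p$. Hence
$$\operatorname{Cov}_{\mathrm O}(Y,W\mid S)=\alpha_0+\alpha_1p(S)-\beta p(S)^2,\qquad g_0=\mu-\beta p+\text{constant}.$$
The correct index is the standard index for the adjusted outcome $Y-\beta W$, and $\beta$ is read from the curvature of the conditional covariance. The quadratic form is also a refutable implication of the model.

Let $U$ be a fair coin, and let $W$ equal $U$ with probability $3/4$. Let $S=A+U+V$ with $V$ standard normal, and let $Y=-bS+U$ plus independent noise. Nobody in the observational sample is treated. Then $\tau_0=-b$.

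The posterior $\eta(s)=P_{\mathrm O}(U=1\mid S=s)$ is strictly increasing, and the standard index is $-bs+\eta(s)$. For small $b>0$, it reports that a harmful treatment is beneficial. Adjusting for $W$ does the same, because $P_{\mathrm O}(U=1\mid S,W)$ also increases in $S$.

Here $p=1/4+\eta/2$, and the conditional covariance is $2(p-1/4)(3/4-p)$. So $\beta=2$ and $\mu-\beta p=-bs-1/2$, which gives the true effect. The misclassification rate was not needed to find $\beta$.

## 7 Conclusion

When a reusable surrogate index exists, one complete proxy determines it up to the UMVUEs of the surrogates given the confounder. In many models these are constants, so the second proxy and all proxy measurement in the experiment can be dropped. With a shared proxy and a shared short-term mechanism, direct effects can be identified too.

Our inference theory covers a discrete proxy without direct effects. Rates for continuous proxies and inference under Theorem 4 remain open.

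## Appendix A: Proofs

Unmarked expectations in A.2–A.7 are under $P_{\mathrm O}$.

### A.1 Proof of Proposition 1

Sufficiency is immediate. For necessity, fix a reference value $s^\circ$. Given $s$ and an event $H\in\sigma(U,W)$, take $s_0=s^\circ$, and take $s_1=s$ on $H$ and $s_1=s^\circ$ elsewhere. Validity gives
$$\mathbb E[\mathbf 1_H\{m(s,U,W)-m(s^\circ,U,W)-g(s)+g(s^\circ)\}]=0.$$
Since $H$ is arbitrary, (2) holds with $c=m(s^\circ,\cdot)-g(s^\circ)$. ∎

### A.2 Proof of Theorem 1

The space $\mathcal N$ is linear, so $\mathcal T$ is closed under complements. It is closed under finite intersections by definition, and under increasing unions by dominated convergence. It is therefore a $\sigma$-field.

We first show that, for $\Delta\in\mathcal G$,
$$\Delta\mathcal N\subset\mathcal N\iff\Delta\text{ is }\mathcal T\text{-measurable}. \tag{17}$$
Note that $\mathcal G\subset\mathcal L$ and that $\mathcal L$ is closed under products.

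If $\Delta$ is $\mathcal T$-measurable, approximate it by $\mathcal T$-simple functions dominated by $|\Delta|$. Each maps $\mathcal N$ into itself, and dominated convergence gives the same for $\Delta$.

Conversely, suppose $\Delta\mathcal N\subset\mathcal N$. Fix $\phi\in\mathcal N$ and $H\in\sigma(W)$. By induction, $\Delta^n\phi\in\mathcal N$ for every $n\ge0$. Hence all moments of the signed measure
$$\nu(J)=\mathbb E[\mathbf 1\{\Delta\in J\}\,\phi\,\mathbf 1_H]$$
vanish. By Cauchy–Schwarz, $|\nu|$ has an exponential moment. The Fourier transform of $\nu$ is thus analytic in a strip, with all derivatives zero at the origin, so $\nu=0$. As $H$ is arbitrary, $\mathbf 1\{\Delta\in J\}\phi\in\mathcal N$ for every Borel $J$. This proves (17).

**Part 1.** For $\phi\in\mathcal N$, Assumption 4 gives $\mathbb E[\phi\mid U,W]=\mathbb E[\phi\mid U]=0$. By (3),
$$\mathbb E[\phi\,(Y-g_0)\mid W]=\mathbb E\bigl[c_0\,\mathbb E[\phi\mid U,W]\bigm|W\bigr]=0.$$
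So $g$ solves (6) exactly when $(g-g_0)\mathcal N\subset\mathcal N$. Now apply (17).

**Part 2.** Equation (6) involves only the observed law. By Part 1, the index of every admissible structure solves it.

Conversely, let $g=g_0+\Delta$ be a solution. Put $D=\Delta(S)$ in the observational sample and $D=0$ in the experiment. Define a new structure by
$$\tilde U=(U,D),\qquad \tilde Y(a)=Y(a)+\Delta(S(a))-D,$$
leaving the other variables unchanged. In the observational sample $\tilde Y=Y$, so the observed laws are unchanged. We check the assumptions.

- Assumptions 1 and 2 hold because $D$ is constant in the experiment and $\Delta$ is integrable in each arm.
- Since $D$ is a function of $(S,G)$, (3) holds with index $g$ and remainder $c_0-D$.
- Assumption 4(a) holds because $W\perp S\mid U$ implies $W\perp S\mid(U,\Delta(S))$.
- For Assumption 4(b), let $\phi\in\mathcal N$. Then $\mathbf 1\{\Delta\in J\}\phi\in\mathcal N$, so $\mathbb E[\mathbf 1\{D\in J\}\phi\mid U]=0$ for every $J$. Hence $\mathbb E[\phi\mid\tilde U]=0$.

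Thus $g$ belongs to the identified set.

**Part 3.** By Part 2 and (4), the identified set for the effect is
$$\{\tau_0+\mathbb E[r\Delta]:\Delta\in\mathcal G\text{ is }\mathcal T\text{-measurable}\}.$$
If the arms agree on $\mathcal T$, then $\mathbb E[r\mid\mathcal T]=0$ and this set is a point. Otherwise $\mathbb E[r\mathbf 1_F]\ne0$ for some $F\in\mathcal T$, and the choices $\Delta=t\mathbf 1_F$ give all of $\mathbb R$.

Finally, suppose $F\in\mathcal T$ has probability strictly between zero and one. An experiment with $r_0=1$ and $r_1=\mathbf 1_F/P_{\mathrm O}(S\in F)$ then has an unidentified effect. ∎

### A.3 Proof of Theorem 2

By Assumption 4, $\mathcal N=\{\phi\in\mathcal L:\mathbb E[\phi\mid U]=0\}$.

**Part 1.** In either case, $\mathcal N=\{\phi\in\mathcal L:\mathbb E[\phi p]=0\}$. Let $F\in\mathcal T$, and let $\phi$ be the residual from the $L_2$ projection of $\mathbf 1_F$ on the coordinates of $p$. Then $\phi\in\mathcal N$, so $\mathbb E\phi^2=\mathbb E[\mathbf 1_F\phi]=0$. Hence $\mathbf 1_F=b'p(S)$ almost surely for some vector $b$.

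If $p$ is continuous, then $b'p$ takes values in $\{0,1\}$ on the whole support, and connectedness makes it constant. In the binary case, a nonconstant $b'p(S)$ with values in $\{0,1\}$ would confine $p(S)$ to two points.

**Part 2.** Let $\nu_y$ be the law of $V_1$ given $V_2=y$, and let $\chi(t,y)$ be its characteristic function. Fix $F\in\mathcal T$ and put $\Delta_y(x)=\mathbf 1_F(x,y)$. On $L_\infty(\mathbb R^\ell)$, define the commuting convolution operators
$$(C_{t,y}f)(u)=\int f(u+v)e^{it'v}\,\nu_y(dv).$$
The operator $C_{t,y}$ multiplies $e^{i\omega'u}$ by $\chi(t+\omega,y)$.

For bounded functions $\alpha,\beta$, let
$$\phi(x,y)=e^{it'x}\bigl\{\alpha(y)\,\mathbb E[\beta(V_2)\chi(t,V_2)]-\beta(y)\,\mathbb E[\alpha(V_2)\chi(t,V_2)]\bigr\}.$$
Then $\mathbb E[\phi\mid U]=0$, so the real and imaginary parts of $\phi$ lie in $\mathcal N$. Hence $\mathbb E[\mathbf 1_F\phi\mid U]=0$. Since $U$ has a positive density, this says that for Lebesgue-almost every $u$,
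$$\iint\alpha(y)\beta(z)\bigl\{\chi(t,z)C_{t,y}\Delta_y(u)-\chi(t,y)C_{t,z}\Delta_z(u)\bigr\}\,P_{V_2}(dy)\,P_{V_2}(dz)=0.$$

Let $\alpha$ and $\beta$ range over indicators of a countable generating algebra, and let $t$ range over rational vectors. By Fubini's theorem and continuity in $t$, almost every pair $(y,z)$ satisfies
$$\chi(t,z)\,C_{t,y}\Delta_y=\chi(t,y)\,C_{t,z}\Delta_z\quad\text{in }L_\infty,\text{ for all }t. \tag{18}$$
At $t=0$ this reads $C_{0,y}\Delta_y=C_{0,z}\Delta_z$. Apply $C_{0,z}$ to (18) and substitute, to get
$$\bigl\{\chi(t,z)\,C_{0,z}C_{t,y}-\chi(t,y)\,C_{t,z}C_{0,y}\bigr\}\Delta_y=0. \tag{19}$$

Fix $y$ such that (18) holds for almost every $z$, and fix $\omega\ne0$. With $t=-\omega$, the multiplier at $\omega$ of the operator in (19) is
$$|\chi(\omega,z)|^2-|\chi(\omega,y)|^2.$$
By (7), this is nonzero for some $z$ satisfying (18).

We use Wiener's theorem in the following form (Rudin, 1991, Theorem 9.3). If $f\in L_\infty$, $\zeta\in L_1$ and $\zeta*f=0$, then the Fourier transform of $f$ is supported in the zero set of the Fourier transform of $\zeta$. Convolving (19) with a Gaussian density puts it in this form. Hence $\omega$ is outside the support of the Fourier transform of $\Delta_y$.

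That support is therefore contained in $\{0\}$. So $\Delta_y$ is almost everywhere a polynomial and, being bounded, a constant. By (18) at $t=0$, the constant is the same for almost all $y$. Since $U+V_1$ has a density given $V_2$, $\mathbf 1_F(S)$ is almost surely constant.

For genericity, let $\hat f(\omega,y)=\int e^{i\omega'v}f(v,y)\,dv$ for a density $f$, and put
$$\Psi(f,\omega)=\iint\Bigl|\,|\hat f(\omega,y)|\hat f(0,z)-|\hat f(\omega,z)|\hat f(0,y)\Bigr|\,dy\,dz.$$
Condition (7) says that $\Psi(f,\omega)>0$ for all $\omega\neq0$. The function $\Psi$ is continuous in $\omega$, and it is $4$-Lipschitz in $f$ uniformly in $\omega$. Positivity on $\{1/n\le|\omega|\le n\}$ is thus an open condition, and (7) defines a $G_\delta$.

For density, approximate $f$ by a compactly supported density. Mix in, with small weight, two components whose $y$-supports are disjoint from each other and from that of the approximation. Give $V_1$ the conditional laws $N(0,I)$ and $N(0,2I)$ on these components. The result satisfies (7).

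**Part 3.** By sufficiency and completeness, $\phi\in\mathcal L$ lies in $\mathcal N$ exactly when $\mathbb E[\phi\mid T]=0$. Hence $\sigma(T)\subset\mathcal T$. If $F\in\mathcal T$, then $\phi=\mathbf 1_F-\mathbb E[\mathbf 1_F\mid T]$ lies in $\mathcal N$, so $\mathbb E\phi^2=\mathbb E[\mathbf 1_F\phi]=0$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Put $d_j(U)=\mathbb E[c_0\psi_j-h_j\mid U]$ and $\zeta(U)=\mathbb E[\psi_2\mid U]$. The function $\zeta$ is bounded. It is nonconstant because $\mathbb E[\zeta\mid S]=\mathbb E[\psi_2\mid S]$ is. By (3) and Assumption 4(a), the equations in (8) become
$$g-g_0=\mathbb E[d_1\mid S],\qquad (g-g_0)\,\mathbb E[\zeta\mid S]=\mathbb E[d_2\mid S]. \tag{20}$$
Therefore $\mathbb E[\Phi(U,U^*)\mid S]=0$ for the symmetric function
$$\Phi(u,u^*)=d_2(u)+d_2(u^*)-d_1(u)\zeta(u^*)-d_1(u^*)\zeta(u).$$

Assumption 5 gives $\Phi=0$. Multiply by $\zeta(u^*)-\mathbb E\zeta$ and integrate over $u^*$:
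$$\operatorname{Cov}(d_2,\zeta)-d_1(u)\operatorname{Var}\zeta-\zeta(u)\operatorname{Cov}(d_1,\zeta)=0.$$
Taking the covariance of this identity with $\zeta$ gives $\operatorname{Cov}(d_1,\zeta)=0$. The identity then shows that $d_1$ is constant. By (20), so is $g-g_0$.

**Part 2.** After an affine change of coordinates, $V\sim N(0,I)$. Let $Q(du)=e^{-|\gamma(u)|^2/2}P_{\mathrm O}(U\in du)$. Up to a positive factor, $\mathbb E[\Phi\mid S=s]$ equals
$$\iint\Phi(u,u^*)\,e^{s'\{\gamma(u)+\gamma(u^*)\}}\,Q(du)\,Q(du^*).$$
This integral converges absolutely and is continuous in $s$.

If it vanishes, uniqueness of the Laplace transform shows that the image of $\Phi\,d(Q\otimes Q)$ under $(u,u^*)\mapsto\gamma(u)+\gamma(u^*)$ is the zero measure. This Borel map is injective on unordered pairs, so the symmetric function $\Phi$ is a measurable function of it. Hence $\Phi=0$ almost everywhere. ∎

### A.5 Proof of Theorem 4

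Let $\xi(u)$ be the density of the experimental law of $U$ with respect to its observational law. It is bounded and positive. Since $W\perp G\mid U$, it is also the density ratio for $(U,W)$, and $\kappa(W)=\mathbb E[\xi\mid W]$.

**Part 1.** Put $Q(b,u,w)=\int q_a(s,w)\,P(ds\mid A=b,U=u)$. By Assumption 6(b), this kernel is common to both samples and is unchanged by conditioning on $W$.

The first equation in (9) and randomization give $\mathbb E[\xi(U)Q(1-a,U,w)\mid W]=0$. By completeness, $Q(1-a,U,w)=0$. The second equation then reads
$$\mathbb E[P_{\mathrm O}(A=a\mid U)\,Q(a,U,w)-\xi(U)\mid W]=0,$$
so $P_{\mathrm O}(A=a\mid U)\,Q(a,U,w)=\xi(U)$.

Both identities hold almost surely for each $w$. By Fubini's theorem and Assumption 6(d), they also hold at $w=W$. Consequently, for every integrable $c$,
$$\mathbb E[q_a(S,W)\,c(A,U,W)]=\mathbb E[\xi(U)\,c(a,U,W)]=\mathbb E_{\mathrm E}[c(a,U,W)].$$
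Taking $c=1$ gives $\mathbb Eq_a=1$. By randomization,
$$\mathbb E_{\mathrm E}[Y(a)]=\mathbb E[r_ag_0]+\mathbb E_{\mathrm E}[c_0(a,U,W)].$$
Taking $c=c_0$, the right side of (11) minus the left side is therefore $\mathbb E[(r_a-q_a)(g-g_0)]$. This vanishes under either stated condition.

**Part 2.** The matrix $K_{wu}=P(W=w\mid U=u)$ is invertible by completeness. Let $f_{\mathrm O}$ be the observational density of $S$. Define $x=(x_0',x_1')'\in\mathbb R^{2k}$ by
$$x_{b,w}(s)=\frac{1}{f_{\mathrm O}(s)}\sum_uK_{wu}\,P_{\mathrm E}(u)\,f(s\mid b,u).$$
This is the density of $(S,W)$ in arm $b$ divided by $f_{\mathrm O}$, and it is bounded by Assumption 6(c). With $p_w(s)=P_{\mathrm O}(W=w\mid S=s)$, we have $p=Rx$, where
$$R=(R_0,R_1),\qquad R_b=K\operatorname{diag}\{P_{\mathrm O}(b,u)/P_{\mathrm E}(u)\}K^{-1}.$$
Each $R_b$ is invertible.

View $q_a$ as a vector $q(s)\in\mathbb R^k$, and let $\varpi$ be the experimental probability vector of $W$. Equations (9)–(10) hold if
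$$p'q=r_a,\qquad \mathbb E[qx']=M,$$
where $M=(M_0,M_1)$ has $M_{1-a}=0$ and $M_a=\mathbf 1(R_a^{-1}\varpi)'$. Indeed, $M_{1-a}=0$ is the first equation in (9), and $\mathbb E[qp']=MR'=\mathbf 1\varpi'$ is the second.

Try $q=r_a\mathbf 1+\Pi Dx$, where $\Pi=I-pp'/|p|^2$ and $D$ is a $k\times2k$ matrix. This function is bounded and satisfies $p'q=r_a$. It remains to solve
$$\mathbb E[\Pi Dxx']=M-\mathbb E[r_a\mathbf 1x']. \tag{21}$$

The left side is a self-adjoint linear map of $D$ for the Frobenius inner product, with quadratic form $\mathbb E|\Pi Dx|^2$. If $D$ is in its kernel, then
$$(Dx)_i(Rx)_j=(Dx)_j(Rx)_i\quad\text{almost surely, for all }i,j.$$
The vector $f_{\mathrm O}x$ is an invertible linear image of the $2k$ densities. By the assumed independence of their products, these equations are polynomial identities on $\mathbb R^{2k}$. The $k\ge2$ rows of $R$ are linearly independent, so unique factorization shows that $(Rx)_i$ divides $(Dx)_i$. The identities force a common quotient. The kernel is thus spanned by $R$.

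The inner product of $R$ with the right side of (21) is
$$\operatorname{tr}(\mathbf 1\varpi')-\mathbb E[r_a\mathbf 1'p]=1-1=0.$$
So (21) has a solution. Apply Part 1 with $g=0$.

**Part 3.** The right side of (12) equals $\mathbb E[\tilde h_j(A,U)\mid S]$, where
$$\tilde h_j(b,u)=\frac{\xi(u)}{P_{\mathrm O}(A=b\mid U=u)}\,\mathbb E[h_j(b,W)\mid U=u].$$
The ratio is bounded by Assumption 6(c). Hence (20) holds with $d_j(A,U)=\mathbb E[c_0\psi_j\mid A,U]-\tilde h_j(A,U)$. The argument following (20) applies with $(A,U)$ in place of $U$. ∎

### A.6 Proof of Proposition 2

Here $\mathcal N=\{\phi\in\mathcal L:\mathbb E[\phi p]=0\}$. It contains the projection residual of every bounded function, so it is dense in the orthogonal complement of the coordinates of $p$. By (6), each coordinate of $\mathbb E[(Y-g_0)e\mid S]$ is orthogonal to $\mathcal N$. This vector therefore equals $B_0p$ for some $B_0$, which is (13). Replacing $(g_0,B_0)$ by $(g_0+t,B_0-tI)$ makes the trace zero.

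For any vector $v$,
$$v'\Pi v=\min_t\,(v-tp)'\Omega(v-tp). \tag{22}$$
The map $L$ is self-adjoint, with quadratic form $\mathbb E[(Bp)'\Pi Bp]$. So $L(B)=0$ exactly when $Bp=\Delta p$ almost surely, with $\Delta=\mathbf 1'Bp$. In that case $\mathbb E[\Delta\phi p]=B\,\mathbb E[\phi p]=0$ for all $\phi\in\mathcal N$. By (17), $\Delta$ is constant, and nonsingularity of $\mathbb E[pp']$ gives $B=\Delta I$. Thus the kernel of $L$ is spanned by $I$, and $L$ is invertible on matrices of trace zero.

Equation (13) says that $\mathbb E[Ye\mid S]=g_0p+B_0p$. Multiplying by $\Pi$ on the left and $p'$ on the right, and taking expectations, gives the formula for $B_0$. Summing coordinates gives the formula for $g_0$.

Since $\Pi p=0$, we have $p'q^\Omega=r$. The matrix to which $L^+$ is applied in (15) has trace $\mathbb Er=0$, so it lies in the range of $L$. Hence $\mathbb E[q^\Omega p']=0$.

Finally, put $v=\{(g-g_0)I+B-B_0\}p$. By (13), $\mathbb E[\rho(g,B)\mid S]=-v$. The two properties of $q^\Omega$ give $\mathbb E[v'q^\Omega]=\mathbb E[r(g-g_0)]$. Together with (4), these yield (16). ∎

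### A.7 Proof of Theorem 5

**Normality.** Fix a fold and condition on the first training half. By (22) and the eigenvalue bounds, the population map $L$ formed with the true $p$ and with $\hat\Omega$ has a uniformly bounded inverse on matrices of trace zero. Its sample version is self-adjoint and also annihilates $I$.

The integrands in $L$, (14) and (15) are bounded and Lipschitz in $(p,r,\Omega)$, because $|p|^2\ge1/k$ on the simplex. Formula (14) gives the same $B_0$ for every weight. Chebyshev's inequality and perturbation of the inverse therefore give
$$\|\hat B-B_0\|+\|\hat g-g_0\|_2=O_P(\delta_p+\delta_\mu+N^{-1/2}),\qquad \|\hat q-q^{\hat\Omega}\|_2=O_P(\delta_p+\delta_r+N^{-1/2}).$$
The same Lipschitz bounds give $\|q^{\hat\Omega}-q^\Omega\|_2=o_P(1)$.

Apply (16) with weight $\hat\Omega$. By Cauchy–Schwarz and Assumption 8, the bias given the training data is $o_P(N^{-1/2})$. The estimated summands converge in $L_2$ to $g_0$ and $\rho_0'q^\Omega$. This also holds in each arm, by absolute continuity and because the sup norm of $\hat g$ is $O_P(1)$.

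By the conditional Chebyshev inequality, replacing the centered summands with their limits changes $\hat\tau$ by $o_P(N^{-1/2})$. The central limit theorem for the three independent samples gives the stated limit. The same $L_2$ convergence and the law of large numbers give consistency of the variance estimate.

**Efficiency.** We exhibit a submodel whose information bound is $\sigma^2$. Take $\Omega=\Sigma^{-1}$ and write $q=q^\Omega$. By (15), $\Sigma q=Hp$, where $H(S)=\lambda(S)I+\Lambda$ for a bounded scalar function $\lambda$.

For small $t$, keep the observational law of $S$ fixed. Multiply the conditional law of $(Y,W)$ by $1+t\rho_0'b_t(S)$, where
$$b_t=\{\Sigma-tH\,\mathbb E[e\rho_0'\mid S]\}^{-1}Hp.$$
The factor is positive and has conditional mean one. Under the new law, the conditional mean of $\rho_0-tHe$ is
$$t\Sigma b_t-tHp-t^2H\,\mathbb E[e\rho_0'\mid S]\,b_t=0.$$
Thus (13) holds with $(g_0+t\lambda,\,B_0+t\Lambda)$. By continuity, $L$ remains invertible on matrices of trace zero, so this index is unique up to a constant. The score at $t=0$ is $\rho_0'q$, and
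$$\mathbb E[r\lambda]=\mathbb E[q'Hp]=\mathbb E[q'\Sigma q].$$

Now set $t=\theta/\pi_{\mathrm O}$, and multiply the law of $S$ in arm $a$ by
$$1+\frac{\theta(2a-1)}{\pi_a}\bigl\{g_0-\mathbb E_{\mathrm E}[g_0\mid A=a]\bigr\}.$$
In this smooth one-parameter family, the derivative of the effect at $\theta=0$ is $\sigma^2$. The Fisher information per observation is also $\sigma^2$. If $\sigma^2>0$, the convolution theorem bounds the asymptotic variance of every regular estimator below by $\sigma^4/\sigma^2=\sigma^2$. If $\sigma^2=0$, the claim is immediate. ∎
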